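# Safe non-smooth black-box optimization with a near-optimal number of measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem $\min f^0(x)$ subject to $f^i(x)\le0$, $i=1,\dots,m$, for unknown Lipschitz functions on $\mathbb R^d$. The functions may be non-convex and non-smooth, their values are observed with noise, and every measurement must be taken at a feasible point. Usmanova, Krause and Kamgarpour gave a bound of $\tilde O(d^3/\eta^9)$ measurements for safely finding an $\eta$-approximate KKT point of the smoothed problem. In the same setting we prove that $\tilde O(d^{5/2}/\eta^6)$ measurements suffice. We also prove that, for every $\kappa\in(0,1)$, any safe method needs $d^{5/2-\kappa}/\eta^6$ measurements in a high-accuracy regime. Thus neither exponent of our upper bound can be lowered. The method attaining it solves its subproblems by exhaustive search. A second method runs in polynomial time and uses $\tilde O(d^2/\eta^7)$ measurements.

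## 1 Introduction

**Motivation.** When a controller is tuned on a physical system, each function value costs an experiment, and an experiment with infeasible parameters may cause damage. Contacts, switching and worst-case requirements make such problems non-smooth. We ask how many safe experiments are needed to find a local solution.

**Related work.** Building on the log barrier analysis of Hinder and Ye (2019), Usmanova et al. (2020) proposed the algorithm ZeLoBa for this setting. Their main theorem bounds its number of measurements by $\tilde O(d^3/\eta^9)$. For smooth problems, Usmanova et al. (2024) obtained $\tilde O(d^2/\eta^7)$. Usmanova and Levy (2025) obtained $\tilde O(\eta^{-6})$ for a single smooth constraint, using stochastic gradients. These two rates treat the smoothness constant as fixed, whereas here it grows like $\sqrt d/\eta$.

Another line of work studies Goldstein stationarity of Lipschitz functions. It covers unconstrained problems (Lin et al., 2022; Chen et al., 2023; Cutkosky et al., 2023; Kornowski and Shamir, 2024), known constraint sets (Buzaglo and Kornowski, 2026), and functional constraints with exact oracles (Grimmer and Jia, 2023). Zhang et al. (2026) and Xia and Yuan (2026) prove joint lower bounds in dimension and accuracy when a noise realization can be reused at several points. These results do not address safe measurements of unknown constraints under independent noise.

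| | Problem | Measurements | Computation |
|---|---|---|---|
| Usmanova et al. (2020) | non-smooth | $\tilde O(d^3/\eta^9)$ | polynomial |
| Usmanova et al. (2024) | smooth | $\tilde O(d^2/\eta^7)$ | polynomial |
| **Theorem 1** | non-smooth | $\tilde O(d^{5/2}/\eta^6)$ | exponential in $d$ |
| **Theorem 2** | non-smooth | $\tilde O(d^2/\eta^7)$ | polynomial |
| **Theorem 3** | non-smooth | at least $d^{5/2-\kappa}/\eta^6$ | unrestricted |

*Table 1: Safe non-convex optimization from independently perturbed function values.*

Several of our tools have known origins.

- We estimate the maximum of the constraints by multilevel Monte Carlo (Giles, 2008; Giles and Goda, 2019).
- Ball optimization oracles appear in Carmon et al. (2020b). Carmon et al. (2023) reweight one sample across a ball, for Gaussian smoothing of convex functions.
- Shrinking a region while slowly raising a slope threshold comes from gradient flow trapping (Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023).
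- The role of average curvature in zero-th order methods is known, for example from Yue et al. (2023).
- Our lower bound uses a hidden path (Vavasis, 1993; Carmon et al., 2020a) with an estimation cost at each stage, as in the 2026 lower bounds above. The stages use a spiked tensor (Montanari and Richard, 2014). That a bounded low-degree polynomial can be almost as hard to estimate as its whole input is an idea from query complexity (Aaronson and Ambainis, 2015; Tal, 2020).

**Our contributions.** We determine both exponents in the measurement complexity of the problem of Usmanova et al. (2020), keeping their oracle, smoothing and optimality criterion. For the upper bound, we show that a model of the barrier on a ball of radius nearly $\eta/\sqrt d$ costs about as much as one gradient estimate. Only logarithmically many further models are needed to turn the absence of descent in that ball into a small gradient. For the lower bound, we force a new $\Theta(d)$-dimensional estimation problem after each step of nearly the same length. We also give a polynomial-time method whose rate equals the smooth rate in Table 1.

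## 2 Problem statement

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb B^d$, $\mathbb S^d$ for the unit ball and unit sphere of $\mathbb R^d$. A function is $M$-smooth if its gradient is $M$-Lipschitz. The symbol $\tilde O$ hides polylogarithmic factors in all parameters. For $a\in\{1,2\}$ let $\|Y\|_{\psi_a}=\inf\{t>0:\mathbb E e^{|Y/t|^a}\le2\}$, so that
$$\mathbb P\{|Y|>s\}\le2\exp\big(-(s/\|Y\|_{\psi_a})^a\big).\tag{1}$$

Let $b$ and $s$ be uniform on $\mathbb B^d$ and $\mathbb S^d$. The smoothing of an $L$-Lipschitz function $f$ is $f_\nu(x)=\mathbb Ef(x+\nu b)$. It is $L$-Lipschitz and $(\sqrt dL/\nu)$-smooth, and
$$\nabla f_\nu(x)=\mathbb E\nabla f(x+\nu b)=\tfrac d\nu\,\mathbb E[(f(x+\nu s)-f(x))s]\tag{2}$$
(Flaxman et al., 2005; Usmanova et al., 2020). For a unit vector $e$, the even moments of $\sqrt d\langle s,e\rangle$ and $\sqrt d\langle b,e\rangle$ are at most those of a standard Gaussian.

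**Problem formulation.** The functions $f^0,\dots,f^m:\mathbb R^d\to\mathbb R$ are $L$-Lipschitz. We minimize $f^0$ over $D=\{x:f^c(x)\le0\}$, where $f^c=\max_{1\le i\le m}f^i$. Fix $\eta,l\in(0,L]$ and $0<C\le l/(8L)$, and set
$$\nu=C\eta/L,\qquad\alpha(x)=-f^c_\nu(x),\qquad B(x)=f^0_\nu(x)-\eta\ln\alpha(x).$$
The choice $C=l^2/(8L^2)$ of Usmanova et al. (2020) is admissible. We use the following conditions from their analysis.

**Assumption 1.** We know a point $x_0$ with $\alpha(x_0)\ge2C\eta$ and a positive number $D_f\ge B(x_0)-\inf_{\alpha(x)>0}B(x)$.

**Assumption 2.** If $x\in D$ and $\alpha(x)<\eta$, then $\|\nabla f^c_\nu(x)\|\ge l$.

**Information.** A measurement at $x\in D$ returns $f^i(x)+\xi^i$ for $i=0,\dots,m$. Each $\xi^i$ is zero-mean and $\sigma^2$-sub-Gaussian. The noise vectors of different measurements are i.i.d. We put $\bar\sigma=\sigma\sqrt{\ln(2m)}+\nu L$.

**Goal.** A run is *safe* if all its measurement points lie in $D$. We seek a safe run that returns an $\eta$-KKT pair of the smoothed problem, that is,
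$$\lambda\ge0,\quad\alpha(x)\ge0,\qquad\lambda\alpha(x)\le2\eta,\qquad\|\nabla f^0_\nu(x)+\lambda\nabla f^c_\nu(x)\|\le\eta.\tag{KKT}$$
We call the last norm the *residual*. Usmanova et al. (2020) allow $3\eta$ for complementarity and $5\eta$ for the expected residual.

## 3 Proposed approach

### 3.1 Smoothed log barrier function

Both algorithms keep their iterates in $X=\{x:\alpha(x)\ge2\nu L\}$, which contains $x_0$.

**Fact 1.** *Let $x\in X$ and $V=x+\frac\nu2\mathbb B^d$.*

*(a) The ball $x+\frac{3\nu}2\mathbb B^d$ is contained in $D$.*

*(b) On $V$ we have $\alpha\ge\frac32\nu L$, and $B$ is $(L/C)$-Lipschitz and $M$-smooth with $M=2\sqrt dL/(C\nu)$.*

*(c) Either $V\subseteq X$, or $\|\nabla B\|\ge\frac53L$ throughout $V$.*

Appendix A contains the proof. For $\rho\le\nu/2$ we measure the available descent by the slope
$$S_\rho(x)=\max_{\|z\|\le\rho}\frac{B(x)-B(x+z)}\rho.$$

### 3.2 Zero-th order estimation

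For $m\ge2$, the maximum of the noisy constraint values is a biased estimate of $f^c$, and the bias depends on the point. We control it with a multilevel estimator.

To form $\bar F_p(y)$, take $2^p$ fresh measurements at $y$ and average each component. Let $\bar F^0_p(y)$ be the objective average and $\bar F^c_p(y)$ the largest constraint average.

Fix $x\in X$, a distribution $\pi$ on $\frac{3\nu}2\mathbb B^d$, and $n=2^P$. A *batch* first computes $\bar F_P(x)$. Then, at each level $p=0,\dots,P$, it draws $n2^{-p}$ independent points $u\sim\pi$. For each point and $j\in\{0,c\}$ it records
$$Z^j=\bar F_0^j(x+u)-\bar F^j_P(x)\quad(p=0),\qquad Z^j=\bar F^j_p(x+u)-\bar F^j_{p-1}(x+u)\quad(p\ge1).$$
For a weight function $\omega$, let $\hat I^j(\omega)$ be the sum over levels of the sample means of $\omega(u)Z^j$. It estimates
$$I^j(\omega)=\mathbb E_{u\sim\pi}\big[\omega(u)(f^j(x+u)-f^j(x))\big].$$

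**Lemma 1.** *For each $\tau>0$ one can choose $n$ so that the batch uses $\tilde O(1+\bar\sigma^2/\tau^2)$ measurements and the following hold for every fixed $\omega$.*

*(a) If $|\omega|\le1$, then $\|\hat I^j(\omega)-I^j(\omega)\|_{\psi_2}\le\tau$.*

*(b) If $\|\omega(u)\|_{\psi_2}\le2$, then $\|\hat I^j(\omega)-I^j(\omega)\|_{\psi_1}\le\tau$.*

*(c) If $\pi$ is uniform on $\nu\mathbb B^d$, then $\hat\alpha=\max\{2\nu L,-\bar F^c_P(x)-\hat I^c(1)\}$ satisfies $\|\hat\alpha-\alpha(x)\|_{\psi_2}\le\tau$.*

We call this a batch of accuracy $\tau$. The proof is in Appendix B.

Two nearby smoothing balls differ essentially only in a thin shell. A single batch in that shell can therefore serve all nearby centers. Let $\beta\ge1$ and $0<\rho\le\rho_0:=\nu/(2\beta\sqrt d)$. Let $\pi_\rho$ be the law of $ts$, where $t$ is independent of $s$ and uniform on $[\nu-\beta\rho/\sqrt d,\ \nu+\beta\rho/\sqrt d]$. Define
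$$\omega_z(u)=\tfrac12(\|u\|/\nu)^{d-1}\big(\mathbf 1\{\|u-z\|\le\nu\}-\mathbf 1\{\|u\|\le\nu\}\big),\qquad a_\rho=4\beta\sqrt d\rho/\nu.$$

**Lemma 2.** *Let $\|z\|\le\rho$. Then $|\omega_z|\le1$ on the support of $\pi_\rho$. If $g$ is measurable and $|g|\le\bar g$ on $\frac{3\nu}2\mathbb B^d$, then*
$$\big|\mathbb Eg(z+\nu b)-\mathbb Eg(\nu b)-a_\rho\mathbb E_{\pi_\rho}[\omega_zg]\big|\le e^{9-\beta}\,\bar g\sqrt d\rho/\nu.$$

This is proved in Appendix C.

### 3.3 Log barrier model

Fix a confidence level $\delta\in(0,1)$ and set
$$Q=\Big\lceil\log_2\frac{2L}{C\eta}\Big\rceil,\quad\varepsilon=\frac\eta{8Q+4},\quad\varepsilon_1=\frac{C\varepsilon}3,\quad\beta=10+\ln\frac{\sqrt dL}{\varepsilon_1},\quad K=\Big\lceil\frac{8D_f}{\eta\rho_0}\Big\rceil+2Q+1.$$
Then $\varepsilon\le\eta/36$. Let $\mathcal N\subset\mathbb B^d$ be an $(\varepsilon_1/L)$-net of $\mathbb B^d$ with $|\mathcal N|\le(1+2L/\varepsilon_1)^d$, and put
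$$\tau_1=\frac{\varepsilon_1\nu}{4\beta\sqrt{d\ln(6K|\mathcal N|/\delta)}}.$$

Given $x$ and $\rho$, take two batches of accuracy $\tau_1$. The first gives $\hat\alpha$ as in Lemma 1(c). The second uses $\pi_\rho$. Let $\hat\Delta^j(z)$ be $a_\rho\hat I^j(\omega_z)$ clipped to $[-L\rho,L\rho]$. Our model of $B(x+z)-B(x)$ is
$$\hat\Delta(z)=\hat\Delta^0(z)-\eta\ln\big(1-\hat\Delta^c(z)/\hat\alpha\big).\tag{3}$$

**Algorithm 1 (model-based barrier method).** Start with $x=x_0$ and $q=0$. Repeat at most $K$ times:

1. Set $\rho_q=2^{-q}\rho_0$ and $\theta_q=\eta/4+2q\varepsilon$.
2. Build the model (3) at $x$ with radius $\rho_q$.
3. Find a minimizer $\hat z$ of $\hat\Delta$ on $\rho_q\mathcal N$, and set $\hat S=-\hat\Delta(\hat z)/\rho_q$.
4. If $\hat S>\theta_q$, move to $x+\hat z$. Otherwise, increase $q$ by one if $q<Q$, and return $(x,\eta/\hat\alpha)$ if $q=Q$.

Step 3 takes no measurements, but it examines $e^{\tilde O(d)}$ candidates.

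### 3.4 Log barrier gradient estimator

The second algorithm avoids this search. Set
$$\gamma=\frac{C\nu}{7\beta dL},\qquad K'=\Big\lceil\frac{8D_f}{\gamma\eta^2}\Big\rceil,\qquad\tau_2=\frac{\varepsilon_1\nu}{\sqrt d\,\ln(2(d+5)K'/\delta)}.$$

**Algorithm 2 (gradient-based barrier method).** For $k=0,\dots,K'-1$:

1. Compute $\hat\alpha$ at $x_k$ with accuracy $\tau_2$, and set $\lambda_k=\eta/\hat\alpha$.
2. Take a batch of accuracy $\tau_2$ with $\pi$ uniform on $\nu\mathbb S^d$. For $j\in\{0,c\}$ compute $G^j=\frac d\nu\hat I^j(u/\nu)$ coordinate by coordinate.
3. Set $x_{k+1}=x_k-\gamma(G^0+\lambda_kG^c)$.

Return $(x_k,\lambda_k)$ for a uniformly random $k<K'$.

## 4 Safety and convergence analysis

### 4.1 Safety

The next two lemmas describe one iteration of each algorithm, conditionally on the past.

**Lemma 3.** *Suppose an iteration of Algorithm 1 starts at $x\in X$ with radius $\rho$. With probability at least $1-\delta/K$ we have $|\hat\alpha-\alpha(x)|\le\varepsilon_1\nu$ and*
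$$S_\rho(x)\le\hat S+\varepsilon,\qquad B(x)-B(x+\hat z)\ge(\hat S-\varepsilon)\rho,\qquad x+\hat z\in X.$$

**Lemma 4.** *Suppose $x_k\in X$ in Algorithm 2. With probability at least $1-\delta/K'$ we have $|\hat\alpha-\alpha(x_k)|\le\varepsilon_1\nu$ and*
$$B(x_k)-B(x_{k+1})\ge\gamma\big(\tfrac23\|\nabla B(x_k)\|^2-8\varepsilon^2\big),\qquad x_{k+1}\in X.$$

**Proof sketch.** Near the boundary of $X$, Fact 1(c) makes the barrier fall by more than the objective can fall. Hence $\alpha$ increases there. For Algorithm 2, Lemma 2 also shows that the curvature of $f^j_\nu$ along the estimation error is $\tilde O(L/\nu)$, although the worst-case curvature is $\sqrt dL/\nu$. Appendices D and E give the proofs.

Induction, a union bound and Fact 1(a) now give the following.

**Proposition 1.** *Under Assumptions 1 and 2, for either algorithm, with probability at least $1-\delta$ the conclusions of the corresponding lemma hold at every iteration. On this event all iterates lie in $X$ and the run is safe.*

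### 4.2 Convergence

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 is safe and returns a pair $(x,\lambda)$ satisfying (KKT) and $\|\nabla B(x)\|\le\eta$. It uses*
$$\tilde O\left(\Big(1+\frac{\sqrt dD_f}{\nu\eta}\Big)\frac{d^2\bar\sigma^2}{C^2\nu^2\eta^2}\right)$$
*measurements. For fixed $L,C,\sigma,D_f$ this is $\tilde O(d^{5/2}/\eta^6)$.*

**Proof sketch.** Each move at radius $\rho_0$ lowers $B$ by at least $\eta\rho_0/8$. At each smaller radius there is at most one move, because two moves would contradict the slope bound certified at the previous radius. At the last radius the slope is close to the gradient norm.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 is safe, all pairs $(x_k,\lambda_k)$ satisfy the sign and complementarity conditions of (KKT), and their average residual is at most $\eta$. It uses*
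$$\tilde O\left(\Big(1+\frac{dLD_f}{C\nu\eta^2}\Big)\frac{d\bar\sigma^2}{C^2\nu^2\eta^2}\right)$$
*measurements and $O(d+m)$ arithmetic operations per measurement. For fixed $L,C,\sigma,D_f$ the number of measurements is $\tilde O(d^2/\eta^7)$.*

Both theorems are proved in Appendix F.

The output also has a meaning for the original problem. Let $\partial_\nu f(x)$ be the Goldstein subdifferential, the convex hull of the Clarke subgradients of $f$ on $x+\nu\mathbb B^d$.

**Corollary 1.** *On the event of Theorem 1, $x$ is a $(\nu,\eta,3\eta)$-Goldstein KKT point in the sense of Grimmer and Jia (2023). That is, $x\in D$ and*
$$\operatorname{dist}\big(0,\partial_\nu f^0(x)+\lambda\partial_\nu f^c(x)\big)\le\eta,\qquad\max_{\|y-x\|\le\nu}|\lambda f^c(y)|\le3\eta.$$

*Proof.* By (2), $\nabla f^j_\nu(x)\in\partial_\nu f^j(x)$, as observed by Lin et al. (2022). Also $|f^c(y)|\le\alpha(x)+2\nu L$ and $\lambda\le\eta/(2\nu L)$. ∎

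### 4.3 Lower bound

**Theorem 3.** *For every $\kappa\in(0,1)$ there is $c_\kappa$ with the following property. Let*
$$d\ge c_\kappa,\qquad\exp(-d^{1/c_\kappa})\le\eta\le d^{-c_\kappa},$$
*and let $m=L=\sigma=D_f=1$, $l=1/4$ and $0<C\le1/32$. Consider any randomized algorithm that takes at most $d^{5/2-\kappa}/\eta^6$ measurements. There is a problem with Gaussian noise, satisfying Assumptions 1 and 2, on which the following event has probability less than $1/2$: the run is safe and returns $\lambda\ge0$ and $x$ with $\alpha(x)\ge0$ and residual at most $20\eta$.*

**Proof sketch.** The feasible set is a corridor with about $\eta^{-2}$ doors. To locate a door, the algorithm must pass about $\sqrt d$ gates in the objective. The position of each gate is a polynomial function of a hidden vector, and predicting it takes about $d^2/\eta^4$ measurements. A constant-degree polynomial is the exact smoothing of another polynomial, so the smoothed objective can encode this function. The full proof occupies Appendices G and H.

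**Remark.** By Markov's inequality, Theorem 3 also applies to the criterion of Usmanova et al. (2020) when $\delta<1/8$. It rules out a bound $\mathrm{poly}(d)\,\eta^{-a}$ with $a<6$, and a bound $\tilde O(d^a\eta^{-6})$ with $a<5/2$. Some restriction to small $\eta$ is necessary, since Theorem 2 improves on Theorem 1 when $\eta\gg d^{-1/2}$. We do not know whether the rate of Theorem 1 can be attained in polynomial time.

## A Proof of Fact 1

Recall that $\nu L=C\eta$ and $C\le1/8$.

(a) If $\|y-x\|\le3\nu/2$, then
$$f^c(y)\le f^c_\nu(x)+L\,\mathbb E\|y-x-\nu b\|\le-2\nu L+L\sqrt{\|y-x\|^2+\nu^2}<0.$$

(b) The bound on $\alpha$ follows from Lipschitz continuity. It gives $1+\eta/\alpha\le1+2/(3C)\le1/C$ on $V$. Since $\nabla B=\nabla f^0_\nu+(\eta/\alpha)\nabla f^c_\nu$, we get $\|\nabla B\|\le L/C$. The Lipschitz constant of $\nabla B$ on $V$ is at most $\sqrt dL/(C\nu)+\eta L^2/(\nu L)^2\le M$.

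(c) If some point of $V$ lies outside $X$, then $\alpha<3C\eta<\eta$ on $V$. By (a) and Assumption 2, $\|\nabla B\|\ge l/(3C)-L\ge5L/3$ on $V$. ∎

## B Proof of Lemma 1

We use the following standard facts (Vershynin, 2018, Chapter 2), in which all implicit constants are absolute.

- Centering increases a $\psi_a$-norm by at most a constant factor.
- Independent centered variables satisfy $\|\sum Y_i\|_{\psi_a}^2=O(\sum\|Y_i\|_{\psi_a}^2)$ for $a=1,2$.
- $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$.
- $\|\max_{i\le m}|Y_i|\|_{\psi_2}=O(\sqrt{\ln(2m)}\max_i\|Y_i\|_{\psi_2})$.

Let $e_p(y)=\bar F^j_p(y)-f^j(y)$. These facts give $\|e_p(y)\|_{\psi_2}=O(\bar\sigma2^{-p/2})$, uniformly in $y$.

Temporarily replace $\bar F^j_P(x)$ by $f^j(x)$ at level $0$, and call the resulting estimator $\tilde I$. Its summands are independent, and at level $p$ we have $\|Z^j\|_{\psi_2}=O(\bar\sigma2^{-p/2})$. Take $a=2$ in case (a) and $a=1$ in case (b). Then
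$$\|\tilde I-\mathbb E\tilde I\|^2_{\psi_a}=O\Big(\sum_{p=0}^P\frac{\bar\sigma^22^{-p}}{n2^{-p}}\Big)=O\Big(\frac{\bar\sigma^2(P+1)}n\Big).$$

The expectations telescope, so
$$|\mathbb E\tilde I-I^j(\omega)|=|\mathbb E[\omega(u)e_P(x+u)]|=O(\bar\sigma/\sqrt n).$$
Finally, $\hat I^j(\omega)-\tilde I=-e_P(x)\bar\omega$, where $\bar\omega$ is the mean weight at level $0$. This term has $\psi_a$-norm $O(\bar\sigma/\sqrt n)$.

Hence some $n=\tilde O(1+\bar\sigma^2/\tau^2)$ gives (a) and (b). The batch takes at most $2n(P+1)$ measurements.

For (c), note that $\bar F^c_P(x)+\hat I^c(1)=f^c(x)+\tilde I$ and $f^c_\nu(x)=f^c(x)+I^c(1)$. Clipping does not increase the error because $\alpha(x)\ge2\nu L$. ∎

## C Proof of Lemma 2

On the support of $\pi_\rho$ we have $\|u\|/\nu\le1+1/(2d)$. Thus $|\omega_z|\le e^{1/2}/2\le1$.

The ray in direction $s$ leaves $z+\nu\mathbb B^d$ at radius
$$t_z(s)=\langle s,z\rangle+\sqrt{\nu^2-\|z\|^2+\langle s,z\rangle^2}.$$
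In polar coordinates,
$$\mathbb Eg(z+\nu b)-\mathbb Eg(\nu b)=\frac d\nu\,\mathbb E_s\int_\nu^{t_z(s)}g(ts)(t/\nu)^{d-1}dt.$$
The part with $|t-\nu|\le\beta\rho/\sqrt d$ equals $a_\rho\mathbb E_{\pi_\rho}[\omega_zg]$.

Put $Y=1+\sqrt d|\langle s,z\rangle|/\rho$. Since $\rho\le\nu/\sqrt d$,
$$|t_z(s)-\nu|\le|\langle s,z\rangle|+\rho^2/\nu\le Y\rho/\sqrt d,$$
and $(t/\nu)^{d-1}\le e^Y$ on the range of integration. The remaining part vanishes unless $Y>\beta$. Its absolute value is therefore at most
$$\frac{\bar g\sqrt d\rho}\nu\,\mathbb E\big[Ye^Y\mathbf 1\{Y>\beta\}\big]\le\frac{\bar g\sqrt d\rho}\nu\,e^{-\beta}\,\mathbb Ee^{3Y}.$$
Comparison with Gaussian moments gives $\mathbb Ee^{3Y}\le2e^{3+9/2}\le e^9$. ∎

## D Proof of Lemma 3

Apply Lemma 1, (1) and a union bound to $2|\mathcal N|+1$ estimates. With probability at least $1-\delta/K$,
$$|\hat\alpha-\alpha(x)|\le\varepsilon_1\nu,\qquad a_\rho|\hat I^j(\omega_z)-I^j(\omega_z)|\le\varepsilon_1\rho\quad(z\in\rho\mathcal N,\ j\in\{0,c\}).$$
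We work on this event.

**Accuracy of the model.** Let $\Delta^j(z)=f^j_\nu(x+z)-f^j_\nu(x)$. Use Lemma 2 with $g(u)=f^j(x+u)-f^j(x)$ and $\bar g=3\nu L/2$. Its error term is at most $\varepsilon_1\rho$, so $|\hat\Delta^j-\Delta^j|\le2\varepsilon_1\rho$ on $\rho\mathcal N$.

Both $\hat\Delta^c/\hat\alpha$ and $\Delta^c/\alpha(x)$ lie in $[-1/4,1/4]$. They differ by at most
$$\frac{2\varepsilon_1\rho}{2\nu L}+\frac{L\rho\,\varepsilon_1\nu}{(2\nu L)^2}=\frac{5\varepsilon_1\rho}{4C\eta}.$$
The logarithm is $4/3$-Lipschitz on $[3/4,5/4]$. Hence, on $\rho\mathcal N$,
$$|\hat\Delta(z)-(B(x+z)-B(x))|\le2\varepsilon_1\rho+\frac{5\varepsilon_1\rho}{3C}\le\frac23\varepsilon\rho.$$
By Fact 1(b), replacing a point of $\rho\mathbb B^d$ by its nearest net point changes $B(x+\cdot)$ by at most $\varepsilon\rho/3$. Both inequalities of the lemma follow.

**Invariance of $X$.** By Fact 1(c), we may assume $\|\nabla B\|\ge5L/3$ on $x+\rho\mathbb B^d$. For $0<a<5L/3$, minimize $B(y)+a\|y-x\|$ over this ball. An interior minimizer would satisfy $\|\nabla B(y)\|\le a$. So the minimizer lies on the boundary, and $B(y)+a\rho\le B(x)$.

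It follows that $S_\rho(x)\ge5L/3$, and
$$B(x)-B(x+\hat z)\ge(S_\rho(x)-2\varepsilon)\rho\ge L\rho\ge f^0_\nu(x)-f^0_\nu(x+\hat z).$$
By the definition of $B$, this means $\alpha(x+\hat z)\ge\alpha(x)$. ∎

## E Proof of Lemma 4

Write $x=x_k$ and $v=\nabla B(x)$, and put
$$x'=x-\gamma v,\qquad\zeta=G^0+\lambda_kG^c-v,\qquad\rho=\gamma\sqrt d\varepsilon.$$
Then $\gamma\|v\|\le\nu/7$ and $\rho\le\rho_0\le\nu/20$. The point $x'$ does not depend on the new measurements.

**Concentration.** For a unit vector $e$, the weight $\sqrt d\langle u,e\rangle/\nu$ has $\psi_2$-norm at most $2$. Lemma 1(b) and (2) give
$$\|\langle G^j-\nabla f^j_\nu(x),e\rangle\|_{\psi_1}\le\sqrt d\tau_2/\nu.$$
Moreover, $\lambda_k\le1/(2C)$ and $L|\lambda_k-\eta/\alpha(x)|\le|\hat\alpha-\alpha(x)|/(4C\nu)$. Using $\|\cdot\|_{\psi_1}\le\|\cdot\|_{\psi_2}/\sqrt{\ln2}$, we obtain
$$\|\langle\zeta,e\rangle\|_{\psi_1}\le\sqrt d\tau_2/(C\nu).$$
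By Jensen's inequality, the same bound holds for any fixed average of variables $|\langle\zeta,e\rangle|$ with $\|e\|\le1$.

Consequently, with probability at least $1-\delta/K'$, the following $d+5$ inequalities hold:

- $|\hat\alpha-\alpha(x)|\le\varepsilon_1\nu$;
- $|\langle\zeta,e\rangle|\le\varepsilon\|e\|$ when $e$ is a coordinate vector, $\nabla B(x')$ or $\nabla f^0_\nu(x')$;
- $\mathbb E_{u\sim\pi_\rho}|\langle\nabla f^j(x'+u),\zeta\rangle|\le L\varepsilon$ for $j\in\{0,c\}$.

On this event, $z=-\gamma\zeta$ has norm at most $\rho$. Thus $x'$ and $x_{k+1}=x'+z$ both lie in the ball $V$ of Fact 1.

**Curvature along the error.** Let $R^j=f^j_\nu(x'+z)-f^j_\nu(x')-\langle\nabla f^j_\nu(x'),z\rangle$. Then
$$R^j=\int_0^1\langle\nabla f^j_\nu(x'+tz)-\nabla f^j_\nu(x'),z\rangle\,dt.$$
Apply Lemma 2 with shift $tz$, $g(u)=\langle\nabla f^j(x'+u),z\rangle$ and $\bar g=L\rho$. Together with (2), this gives
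$$|R^j|\le a_\rho\gamma L\varepsilon+L\rho^2/\nu=(4\beta+1)L\rho^2/\nu\le\tfrac57C\gamma\varepsilon^2.$$

**Descent.** We use $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, and $1+\eta/\alpha(x')\le1/C$. They yield
$$B(x'+z)-B(x')\le\langle\nabla B(x'),z\rangle+\tfrac57\gamma\varepsilon^2+\frac{L\rho^2}{C\nu}\le\gamma\varepsilon\|\nabla B(x')\|+\gamma\varepsilon^2.$$
Since $M\gamma\le1/2$, we have $B(x)-B(x')\ge\frac34\gamma\|v\|^2$ and $\|\nabla B(x')\|\le\frac32\|v\|$. Therefore
$$B(x)-B(x_{k+1})\ge\gamma\big(\tfrac34\|v\|^2-\tfrac32\varepsilon\|v\|-\varepsilon^2\big)\ge\gamma\big(\tfrac23\|v\|^2-8\varepsilon^2\big).$$

**Invariance of $X$.** By Fact 1(c), we may assume $\|v\|\ge5L/3$. The bounds above give
$$f^0_\nu(x)-f^0_\nu(x_{k+1})\le\gamma(L\|v\|+L\varepsilon+\varepsilon^2).$$
As $\varepsilon\le L/36$, we have $\frac23\|v\|^2-L\|v\|\ge\frac5{27}L^2\ge L\varepsilon+9\varepsilon^2$. So $B$ falls by at least as much as $f^0_\nu$, and $\alpha(x_{k+1})\ge\alpha(x)$. ∎

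## F Proofs of Theorems 1 and 2

We work on the event of Proposition 1. At each iterate $x$, the multiplier $\lambda=\eta/\hat\alpha$ is positive and satisfies
$$\lambda\alpha(x)\le\eta\Big(1+\frac{\varepsilon_1}{2L}\Big)\le2\eta,\qquad\|\nabla f^0_\nu(x)+\lambda\nabla f^c_\nu(x)-\nabla B(x)\|\le\frac{\varepsilon_1}{4C}\le\varepsilon.\tag{4}$$

**Theorem 1.** By Lemma 3, each move at level $q$ lowers $B$ by more than $(\theta_q-\varepsilon)\rho_q$. Since $\theta_0-\varepsilon\ge\eta/8$, level $0$ has at most $8D_f/(\eta\rho_0)$ moves.

Suppose level $q$ ends at $x$. Then $S_{\rho_q}(x)\le\theta_q+\varepsilon$. Two moves at level $q+1$ would end within distance $\rho_q$ of $x$. They would lower $B$ by more than
$$2(\theta_{q+1}-\varepsilon)\rho_{q+1}=(\theta_q+\varepsilon)\rho_q,$$
which is impossible. Each level after the first therefore takes at most two iterations, and the algorithm returns within $K$ iterations.

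At the output, $S_{\rho_Q}(x)\le\theta_Q+\varepsilon=\eta/2$. Apply smoothness to a step of length $\rho_Q$ along the negative gradient. Since $M\rho_0\le L/C$, we get
$$\|\nabla B(x)\|\le S_{\rho_Q}(x)+M\rho_Q/2\le3\eta/4.$$
With (4), this proves (KKT).

Finally, $\ln|\mathcal N|=\tilde O(d)$. By Lemma 1, each iteration uses $\tilde O(d^2\bar\sigma^2/(C\nu\eta)^2)$ measurements. Multiplying by $K$ gives the stated bound. ∎

**Theorem 2.** Summing Lemma 4 over $k$ gives
$$\frac1{K'}\sum_{k<K'}\|\nabla B(x_k)\|^2\le\frac{3D_f}{2\gamma K'}+12\varepsilon^2\le\frac{\eta^2}4.$$
By Cauchy–Schwarz and (4), the average residual is at most $\eta/2+\varepsilon\le\eta$. Each of the $K'$ iterations uses $\tilde O(d\bar\sigma^2/(C\nu\eta)^2)$ measurements and computes only averages, maxima and vector sums. ∎

## G A polynomial that is hard to predict

Notation introduced in this appendix and the next is local to them. We fix $\kappa$ and assume that $d$ is large. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\kappa$. Set
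$$\Lambda=d^{\kappa/100},\quad p=\lceil600/\kappa\rceil,\quad n=\lfloor d/3\rfloor,\quad q=\lceil\Lambda\rceil,\quad\mathcal Q=\{\pm q^{-1/2}\}^q.$$
If $w$ is a unit vector and $\|a-w\|\le0.6$, then $\langle a/\|a\|,w\rangle\ge0.8$. So for fixed $a$ and $w$ uniform on $\mathcal Q$, Hoeffding's inequality gives
$$\mathbb P\{\|a-w\|\le0.6\}\le e^{-0.32q}.\tag{5}$$

**Lemma 5.** *There are a polynomial map $H:\mathbb R^n\to\mathbb R^q$ of degree $p$ and a law $\varpi$ of pairs $(v,w)\in\mathbb R^n\times\mathcal Q$ with the following properties.*

*(i) For all $z$, $\|H(z)\|\le\Lambda^6\|z\|^p$ and $\|H'(z)\|\le\Lambda^6\|z\|^{p-1}$.*

*(ii) Almost surely, $|\|v\|-1|\le\Lambda^{-8}$ and $\|H(v)-w\|\le1/\Lambda$.*

*(iii) Suppose a procedure observes a fixed number of values $\langle h_i,v\rangle+\xi_i$ with independent standard Gaussian noise. It chooses the $h_i$ adaptively, subject to $\sum_i\|h_i\|^2\le n^2/(2\Lambda^2)$, and then lists $N\ge1$ vectors. The probability that some listed vector is within $0.6$ of $w$ is at most $25Ne^{-0.32q}$.*

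*Proof.* Let $\mathsf T\in\mathbb R^q\otimes(\mathbb R^n)^{\otimes p}$ have independent standard Gaussian entries, and write $\mathsf T(z)=\mathsf T(\cdot,z,\dots,z)$. A union bound over $1/(2p+2)$-nets of the unit spheres shows that its norm as a multilinear form is $O(\sqrt n)$ with probability $1-o(1)$. Let $\mathcal C$ be the convex set of tensors for which this norm is at most $\sqrt{n\Lambda}$.

Put $s=\sqrt n\Lambda^{-5}$ and $H(z)=\mathsf T(z)/s$. Then (i) holds on $\mathcal C$. Define
$$\hat v=\frac v{\max\{\|v\|,1/2\}},\qquad\ell(v,w)=\exp\big(s\langle w,\mathsf T(\hat v)\rangle-s^2/2\big).$$
On $\mathcal C$ we have $|s\langle w,\mathsf T(\hat v)\rangle|\le n\Lambda^{-9/2}$. In particular, $\ell\le e^n$ there, and $\ell$ is $e^n$-Lipschitz in $v$.

**A uniform bound on Gaussian averages of $\ell$.** For $\|\bar v\|\le1/\Lambda$, an $n\times n$ matrix $\Gamma$ with $\|\Gamma\|\le1$, and $w\in\mathcal Q$, let
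$$Z(\bar v,\Gamma,w)=\mathbb E_g\,\ell(\bar v+\Gamma g,w),\qquad g\sim N(0,I/n).$$
Fix these parameters. Let $v,v'$ be independent samples from the law of $\bar v+\Gamma g$ reweighted by $\ell/Z$. The gradient of $\ln Z$ with respect to the entries of $\mathsf T$ is $s\,w\otimes\mathbb E\hat v^{\otimes p}$. Its squared Euclidean norm is $s^2\,\mathbb E\langle\hat v,\hat v'\rangle^p$.

Before reweighting, for any fixed $\|e\|\le1$, the event $|\langle\hat v,e\rangle|>4/\Lambda$ has probability at most $2e^{-n/(2\Lambda^2)}$. On $\mathcal C$, reweighting multiplies probabilities by at most $\exp(2n\Lambda^{-9/2})$. Since $\Lambda^p\ge d^6$, the squared gradient norm is at most
$$n\Big((4/\Lambda)^p+2\exp\big(2n\Lambda^{-9/2}-n/(2\Lambda^2)\big)\Big)\le n^{-4}.$$
Thus $\ln Z$ is $n^{-2}$-Lipschitz on $\mathcal C$. Extend it from $\mathcal C$ to all tensors with the same Lipschitz constant.

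We have $\mathbb E_{\mathsf T}Z\le1$ and $\mathbb P(\mathcal C)=1-o(1)$. By Markov's inequality, the median of the extension is at most $\ln4$. Gaussian concentration about the median gives
$$\mathbb P\{\mathsf T\in\mathcal C,\ Z>4e\}\le e^{-n^4/2}.$$

The parameters $(\bar v,\Gamma)$ have an $e^{-n}$-net of size $e^{O(n^3)}$ in the sum of their norms. On $\mathcal C$, passing to this net changes $Z$ by at most $1$. Call $\mathsf T$ *good* if it lies in $\mathcal C$ and $Z\le12$ for all parameters. A union bound over the net and $\mathcal Q$ shows that the tensors in $\mathcal C$ that are not good have probability at most $e^{-n^4/4}$.

**Choice of $H$ and $\varpi$.** Under the *reference law*, let $v\sim N(0,I/n)$ and let $w$ be independent and uniform on $\mathcal Q$. Let $\mathcal A$ be the event in (ii), and put $Z'=\mathbb E_{\rm ref}[\ell\,\mathbf 1_{\mathcal A}]$.

With reference probability $1-o(1)$ we have $|\|v\|-1|\le\Lambda^{-8}$. For such a fixed pair $(v,w)$, weighting the law of $\mathsf T$ by $\ell(v,w)$ shifts its mean to $s\,w\otimes\hat v^{\otimes p}$. Under this shifted law,
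$$H(v)=\|v\|^p(w+g'/s),\qquad g'\sim N(0,I_q).$$
Both $\mathsf T\in\mathcal C$ and $\mathcal A$ then hold with probability $1-o(1)$. Hence $\mathbb E_{\mathsf T}[Z'\mathbf 1_{\mathcal C}]=1-o(1)$.

Since $Z'\le e^n$ on $\mathcal C$, the tensors that are not good contribute $o(1)$ to this expectation. So we can fix a good $\mathsf T$ with $Z'\ge1/2$. Let $\varpi$ have density $\ell\mathbf 1_{\mathcal A}/Z'\le2\ell$ with respect to the reference law. This proves (i) and (ii).

**Proof of (iii).** Under the reference law, conditionally on the observations and the procedure's randomness, $w$ is uniform and independent of $v$. The conditional law of $v$ is $N(\bar v,\Sigma)$ for some $\bar v$, where
$$\Sigma=\Big(nI+\sum_ih_ih_i^\top\Big)^{-1}\preceq I/n,\qquad\operatorname{tr}\Sigma\ge1-\frac{\sum_i\|h_i\|^2}{n^2}\ge1-\frac1{2\Lambda^2}.$$
For $\theta=1/(8\Lambda^2)$, the conditional Jensen inequality gives
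$$\mathbb E_{\rm ref}\,e^{\theta n(\|\bar v\|^2+\operatorname{tr}\Sigma)}\le\mathbb E_{\rm ref}\,e^{\theta n\|v\|^2}=(1-2\theta)^{-n/2}\le e^{n(\theta+2\theta^2)}.$$
Hence $\mathbb P_{\rm ref}\{\|\bar v\|>1/\Lambda\}\le e^{-n/(32\Lambda^4)}$. Under $\varpi$, this event has probability at most
$$2\exp\big(n\Lambda^{-9/2}-n/(32\Lambda^4)\big)\le e^{-0.32q}.$$

On the complement, integrate out $v$ under the reference law. The $\varpi$-probability that $\|\bar v\|\le1/\Lambda$ and the list succeeds is at most
$$2\,\mathbb E_{\rm ref}\Big[\mathbf 1\{\|\bar v\|\le1/\Lambda\}\,\mathbf 1\{\text{success}\}\,Z\big(\bar v,(n\Sigma)^{1/2},w\big)\Big].$$
By goodness of $\mathsf T$ and (5), this is at most $24Ne^{-0.32q}$. ∎

## H Proof of Theorem 3

We construct a random problem and verify the assumptions. We then show that approximate KKT points occur only far along a corridor, and count the measurements needed to get there.

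### H.1 The random problem

Set
$$r=16\eta,\quad R=\sqrt d/\Lambda,\quad\varrho=2000\eta r,\quad T=\lfloor1/(12\Lambda^{21}\varrho)\rfloor,\quad\mu=\nu/r\le1/512.$$
Use scaled coordinates
$$x=(r/R)\,(t,y_0,y_1,W,\dots),\qquad W=(a_0,a_1,z_0,z_1),$$
with $t\in\mathbb R$, $y_i,a_i\in\mathbb R^q$ and $z_i\in\mathbb R^n$. The remaining coordinates are unused. Subscripts of $y,a,z$ are read modulo $2$. Write $\bar t=t/R$ and $\bar y=y/R$. In scaled coordinates the smoothing radius is $\mu R$, and we denote this smoothing operator by $\mathcal S$.

Draw independent pairs $(v_j,w_j)\sim\varpi$ for $j\in\mathbb Z$. Independently, draw $u_k$ i.i.d. uniform on $\mathcal Q$ for $k\ge2$. For $k\le1$, let $u_k$ be a fixed known element of $\mathcal Q$. We call $u_k$ and $w_j$ *keys*. Define
$$G^{\rm out}=\max\Big\{\tfrac14,\ \max_k\min\{4.5-|\bar t-6k|,\ \|\bar y_k-u_k\|\}\Big\},$$
$$G^{\rm in}=\max\Big\{\tfrac14,\ \max_j\min\{4.5-|t-6j|,\ \|a_j-w_j\|\}\Big\}.$$
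At a given point, call $u_k$ *near* if $|\bar t-6k|\le4.5$, and call $w_j$ *near* if $|t-6j|\le4.5$. Each block $y_i$ or $a_i$ has at most one near key.

Let $[\cdot]_0^1$ denote clipping to $[0,1]$. We use the following switching functions.

- $\chi_j(t)=[(7-|t-6j|)/2]_0^1$. It equals $1$ for $|t-6j|\le5$, and the functions with indices of one parity sum to $1$.
- $\varphi_1=[10(0.4-G^{\rm in})]_0^1$ and $\varphi_2=[10(0.6-G^{\rm in})]_0^1$.
- $\varphi_0(\bar t)$ is $6$-periodic, equals $0$ on $[-1.5,2.9]$ and $1$ on $[3,4.4]$, and is linear in between.
- $\operatorname{saw}(\bar t)$ is continuous and $6$-periodic. It has slope $-10$ on $[3.2,4.2]$, slope $2$ on $[4.2,9.2]$, and minimum $0$.

Let $\Pi$ be the projection onto the centered ball of radius $R$ in the relevant space. Put
$$\begin{aligned}\Phi_1={}&-\Lambda^{20}\max\{\varphi_0,\varphi_2\}\sum_j\chi_j(t)\langle\Pi z_j,v_j\rangle\\&+\|y_0\|+\|y_1\|-\max\{\varphi_0,\varphi_1\}\sum_k\chi_k(\bar t)\big(R+\|y_k\|-\|y_k-Ru_k\|\big)\\&+\Lambda^{21}\big(R\operatorname{saw}(\bar t)(1-\varphi_1)-\min\{t,6TR\}\big).\end{aligned}$$
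The last factor in the second line lies in $[0,2R]$. The Lipschitz constant of $\Phi_1$ is $O(\Lambda^{21}R)\le d$.

Next, let $U(z)=\frac14\|z\|^2+\frac1{4p}\|z\|^{2p}$ and
$$P(W)=\sum_{i=0}^1\Big(\Lambda^{20}U(z_i)+\tfrac12\|a_i\|^2-\langle a_i,H(z_i)\rangle\Big).$$
The operator $I-\mathcal S$ lowers the degree of a polynomial and annihilates constants. Therefore $\tilde P=\sum_{i=0}^{2p}(I-\mathcal S)^iP$ is a polynomial in $W$ with $\mathcal S\tilde P=P$. It is a combination of $O(1)$ averages of translates of $P$ by vectors of norm $O(R)$. So $\tilde P$ and its gradient are bounded by $d^{O(1)}$ on $\|W\|\le R$.

Let $A=d^{O(1)}$ be such that $\tilde P(\Pi W)+\Phi_1$ is $(A/2-1)$-Lipschitz for all choices of the keys. The problem is
$$\Phi=\tilde P(\Pi W)+A(\|W\|-R/2)_++\Phi_1,\qquad f^0=\frac\varrho R\,\Phi,\qquad f^1=r\big(G^{\rm out}-\tfrac12\big).$$
The noises are independent standard Gaussians. The starting point has $y_0=Ru_0$ and all other coordinates zero.

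We repeatedly use the following observation.

$(*)$ If $\|y-u\|\ge1/8$ and $e=(u-y)/\|u-y\|$, then the derivative of $\|\cdot-u\|$ along $e$ is at most $-1/2$ at all points within $0.01$ of $y$.

### H.2 Verification of the assumptions

As a function of $x$, $f^1$ is $1$-Lipschitz. The Lipschitz constant of $f^0$ is $\eta\,d^{O(1)}$, which is at most $1$ when $c_\kappa$ is large.

We have $\alpha\le r/4=4\eta$ everywhere, with equality at $x_0$. Hence
$$B(x_0)-\inf B\le f^0_\nu(x_0)-\inf f^0\le6\varrho\Lambda^{21}T+\varrho\,d^{O(1)}\le1.$$
This gives Assumption 1.

For Assumption 2, let $x\in D$ and $\alpha(x)<\eta$. Then $G^{\rm out}\in[0.4,0.6]$ on the smoothing ball around $x$. Almost everywhere on this ball, the gradient of $G^{\rm out}$ is that of an active piece. Such a piece has one of two forms:

- $\|\bar y_k-u_k\|$, where $u_k$ is near at $x$;
- $4.5-|\bar t-6k|$, with $|\bar t-6k|\in[3.9,4.1]$.

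The points $6k\pm4$ are at least $2$ apart, so at most one linear piece of the second form occurs on the ball.

In the variables $(\bar t,\bar y_0,\bar y_1)$, form a direction as follows. Its first component is the sign that decreases that linear piece. Its other components are the unit vectors pointing to the near keys. Undefined components are set to zero. This direction has norm at most $\sqrt3$. By $(*)$, the derivative of $G^{\rm out}$ along it is at most $-1/2$ almost everywhere on the ball. Thus $\|\nabla f^1_\nu(x)\|\ge1/(2\sqrt3)>1/4$.

### H.3 Location of approximate KKT points

**Lemma 6.** *If $\lambda\ge0$, $\alpha(x)\ge0$ and the residual is at most $20\eta$, then $\bar t\ge6T-1$ and $G^{\rm out}(x)<0.6$.*

*Proof.* Since $\alpha(x)\ge0$, we have $G^{\rm out}\le1/2+2\mu<0.6$ on the smoothing ball. Also $\nabla f^0_\nu=2000\eta\,\nabla\mathcal S\Phi$. Therefore
$$\partial_e\mathcal S\Phi\ge-0.01\tag{6}$$
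for every unit direction $e$ along which $G^{\rm out}$ is non-increasing throughout the ball. In particular, $\|\nabla_W\mathcal S\Phi\|\le0.01$.

Call a point of the ball *typical* if two conditions hold. Its coordinates $(t,a_0,a_1)$ differ from those of the center by less than $0.01$ in norm. Its values $\langle z_j,v_j\rangle$ differ by less than $1$, for the at most three indices $j$ with $|t-6j|\le8$ at the center.

A one-dimensional projection of the smoothing perturbation exceeds $\Lambda^{-3/4}$ in absolute value with probability at most $2e^{-\sqrt\Lambda/2}$. So the points that are not typical have probability $O(\Lambda e^{-\sqrt\Lambda/2})$. They contribute $o(1)$ to $\nabla\mathcal S\Phi_1$.

**Step 1: $W$ is small.** If $\|W\|\ge0.6R$, the term $A(\|W\|-R/2)_+$ has derivative at least $A/2$ along $W/\|W\|$ throughout the ball. By the choice of $A$, this contradicts (6). Thus $\|W\|<0.6R$, and all projections $\Pi$ are the identity on the ball. The smoothing of that term is convex and radial in $W$, so
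$$\nabla_W\mathcal S\Phi=\nabla P(W)+\vartheta W+\nabla_W\mathcal S\Phi_1\quad\text{for some }\vartheta\ge0.$$

If $\|a_i\|\ge2$, then $\Phi_1$ is locally independent of $a_i$ at typical points, and so $\|(1+\vartheta)a_i-H(z_i)\|\le1$. In all cases, therefore, $\|a_i\|\le2+\Lambda^6\|z_i\|^p$.

Since $\nabla U(z)=\frac12(1+\|z\|^{2p-2})z$, the $z_i$-component of the gradient gives
$$\tfrac12\Lambda^{20}\|z_i\|^{2p-1}\le1+2\Lambda^{20}+\Lambda^6\|z_i\|^{p-1}\big(2+\Lambda^6\|z_i\|^p\big).$$
Hence $\|z_i\|\le2$ and $\|a_i\|=O(\Lambda^6)$. It follows that $\|W\|<0.4R$, so $\vartheta W=0$. It also follows that the first line of $\Phi_1$ has $t$-derivative $O(\Lambda^{20})$ at typical points.

**Step 2: $\max\{\varphi_0,\varphi_2\}=1$ at typical points.** This is immediate if $G^{\rm in}(x)\le0.45$, or if $\varphi_0=1$ on the whole ball. Suppose neither holds.

Then $\varphi_1=0$ at typical points, and $\bar t\bmod6\notin[3.1,4.3]$ throughout the ball. At typical points the second line of $\Phi_1$ has $t$-derivative $O(1)$, and the third has $t$-derivative at least $\Lambda^{21}$. Hence $\partial_t\mathcal S\Phi>1$.

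A piece of $G^{\rm out}$ with value in $[1/4,0.6]$ decreases in $t$ only when $\bar t\bmod6\in[3.9,4.25]$. So $G^{\rm out}$ is non-decreasing in $t$ on the ball. The direction of decreasing $t$ now contradicts (6).

**Step 3: $\varphi_1=\varphi_2=1$ at typical points.** Let $w_j$ be near at $x$. Then $\chi_j=1$ at typical points. By Steps 1 and 2, the $z_j$-component of the gradient gives
$$\nabla U(z_j)=v_j+O(\Lambda^{-8})=\nabla U(v_j)+O(\Lambda^{-8}).$$
The function $U$ is $1/2$-strongly convex, so $\|z_j-v_j\|=O(\Lambda^{-8})$. Lemma 5 then gives $\|H(z_j)-w_j\|=o(1)$.

Suppose $\|a_j-w_j\|\ge1/8$, and let $e$ be the unit direction that moves $a_j$ towards $w_j$. Then $\partial_eP\le-1/8+o(1)$. At typical points, $(*)$ shows that $G^{\rm in}$ is non-increasing along $e$. Thus $\varphi_1$ is non-decreasing and, by Step 2, $\Phi_1$ is non-increasing. This contradicts (6).

So $\|a_j-w_j\|<1/8$ for every near $w_j$. Consequently $G^{\rm in}=1/4$ at typical points, which proves the claim.

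**Step 4: $\bar t\ge6T-1$.** Let $u_k$ be near at $x$. By Step 3, at typical points $\Phi$ depends on $y_k$ only through the summand $\|y_k-Ru_k\|$. If $\|\bar y_k-u_k\|\ge1/8$, move $y_k$ towards $Ru_k$. By $(*)$, this does not increase $G^{\rm out}$ on the ball, and the derivative of $\mathcal S\Phi$ is at most $-1/2+o(1)$. This contradicts (6).

Hence $G^{\rm out}=1/4$ on the whole ball. If $\bar t<6T-1$, then $\partial_t\Phi\le-\Lambda^{21}+O(\Lambda^{20})$ at typical points, which again contradicts (6). ∎

### H.4 Counting measurements

A query *hits* $w_j$ if $w_j$ is near and $\|a_j-w_j\|\le0.6$. It hits $u_k$ if $u_k$ is near and $\|\bar y_k-u_k\|\le0.6$. We regard the output as one last query. By Lemma 6, a successful output hits some $u_k$ with $k\ge T$.

Define
$$J_k=\{j\in\mathbb Z:6k-7.4\le6j/R\le6k-7.1\},\qquad J=\bigcup_{k=2}^TJ_k,\qquad n_0=\Big\lfloor\frac{n^2}{2\Lambda^{42}\varrho^2}\Big\rfloor.$$
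Then $|J|=\Theta(TR)$ and
$$N_*:=|J|n_0=\Theta\big(d^{5/2}\Lambda^{-64}\eta^{-6}\big)\ge d^{5/2-\kappa}\eta^{-6}+1.$$
The lower restriction on $\eta$ ensures that $N_*e^{-0.32q}=o(1)$ when $c_\kappa$ is large.

**An auxiliary game.** The game has one phase for each $j\in J$, in increasing order. In phase $j\in J_k$, the pairs $(v_{j'},w_{j'})$ with $j'<j$ and the keys $u_{k'}$ with $k'<k$ are revealed.

If a submitted query hits $w_j$, the game advances to the next phase before answering. It ends if there is no next phase. In phase $j\in J_k$, answers are computed from the formulas for $f^0$ and $f^1$, with noise added, after two changes:

- in $G^{\rm in}$ and $G^{\rm out}$, distances to unrevealed keys are replaced by $+\infty$;
- in the two sums of $\Phi_1$, the terms with $j'>j$ and with $k'\ge k$ are deleted.

An objective answer in phase $j$ is thus a known number plus $\langle h,v_j\rangle$ plus noise. Here $h$ is known and $\|h\|\le\varrho\Lambda^{20}$. No other unrevealed quantity enters the answers.

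**The game is faithful.** Consider a feasible query that hits no key unrevealed in phase $j\in J_k$. We claim that its answer in this phase is the true one.

The first change does not affect $\min\{G^{\rm in},0.6\}$ or $\min\{G^{\rm out},0.6\}$. So it preserves $\varphi_1$ and $\varphi_2$ and, by feasibility, $f^1$. Feasibility also forces $\bar t\le6k-4$, since otherwise the query would hit some $u_{k'}$ with $k'\ge k$.

For the second change there are two cases.

- If $t<6j-3$, then $\bar t<6k-7$. The factors $\chi$ of all deleted terms are zero.
- If $t\ge6j-3$, some $j'\ge j$ satisfies $|t-6j'|\le3$. The key $w_{j'}$ is not hit, so $G^{\rm in}>0.6$ and $\varphi_1=\varphi_2=0$. Moreover $\bar t\in[6k-7.5,6k-4]$, so $\varphi_0=0$. Both sums are multiplied by zero.

This proves the claim.

**Progress in the game is slow.** Call a query submitted in phase $j$ *lucky* if it hits an unrevealed key other than $w_j$. Those keys are independent of the history, and at most four keys are near. Apply (5), and Lemma 5(iii) with no observations. A given query is lucky with probability at most $100e^{-0.32q}$.

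Call phase $j$ *short* if one of the first $n_0$ queries submitted in it hits $w_j$. At the start of the phase, $(v_j,w_j)$ is independent of the history and of everything revealed. Run the algorithm from that moment as if no hit occurred. It produces $n_0$ candidate vectors from at most $n_0$ observations, counting the answer to the query that ended the previous phase. These observations satisfy
$$\sum_i\|h_i\|^2\le n_0\varrho^2\Lambda^{40}\le n^2/(2\Lambda^2).$$
This run agrees with the game up to the first hit. By Lemma 5(iii), the phase is short with probability at most $25n_0e^{-0.32q}$.

With probability at least $1-125N_*e^{-0.32q}=1-o(1)$, no phase is short and none of the first $N_*$ queries is lucky. On this event the game does not end within $N_*$ queries. The keys $u_k$ with $k\ge T$ are unrevealed in every phase, so none of these queries hits one of them.

Finally, couple the game with the true run by using the same keys, noise and internal randomness. A query that is not lucky hits no key unrevealed in the phase in which it is answered. On the event above, the two runs therefore agree until the first infeasible measurement. So either the true run is unsafe, or its output fails by Lemma 6.

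The success probability, averaged over the random problem, is $o(1)$. For $d\ge c_\kappa$ it is therefore less than $1/2$ for some fixed choice of the keys and the vectors $v_j$. ∎
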